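# Sharp bounds for Bayesian investment and reinsurance with claim-triggered crashes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bäuerle and Leimcke considered an insurer with exponential utility who learns the claim size distribution from finitely many candidates, while every claim above a threshold makes the stock price drop. We determine how far their comparisons with complete information can be improved. We fix the market, the horizon and the intensities of the large claims, and let the small claims, the reinsurance price and the belief vary. The closure of the set of optimal investment–retention pairs is then an explicit band. Its lower edge belongs to the worst candidate. Its upper edge is given by a Hellinger transform and can lie strictly above the bound suggested by the best candidate. In the same class of models, the worst-case minimax loss of certainty equivalent from not knowing the distribution has exact order $\lambda^{1/3}$, where $\lambda$ is the known claim intensity. Finally, an explicit example shows that the two complete-information upper bounds on the investment in the arXiv version of their paper do not hold as stated.

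**Key words:** Risk Theory, Stochastic Control, Bayesian Model, Hellinger Transform, Minimax Regret

## 1. Introduction

A catastrophe has three effects on an insurer. It produces a claim, it may depress asset prices, and it reveals something about future claims. The third effect is valuable because reinsurance can be adjusted afterwards. A stock which falls exactly when information arrives may therefore be less dangerous than it appears in any model with known data. In this paper we ask how large this effect can be.

Optimal investment and reinsurance with unobservable claim characteristics is treated in [2, 9], where the financial market is independent of the claims. Common shocks to both markets under complete information are studied in [5]. Bäuerle and Leimcke [3] combine learning with dependence. Since their optimal strategy is implicit, they compare it with simpler ones. They show that the investment never exceeds the Merton amount. For stochastically ordered candidates they also state a priori bounds in terms of the best and the worst candidate, and an upper bound in terms of the posterior mean distribution. All our references to statements of [3] concern its arXiv version.

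Such comparisons are well understood for an unknown stock drift and power utility. The optimal fraction then lies between the extreme Merton ratios [4], it is compared with the plug-in fraction in [10], and it tends to an extreme ratio for long horizons when all excess returns are positive [1]. The loss which estimation errors cause in a static reinsurance problem is analysed in [12].

Our first result is the exact a priori range of the optimal strategy in the model of [3], given the intensities of the claims that trigger a crash (Theorem 4.1). The insurer acts as if claims arrived with an intensity between a geometric and an arithmetic mean of the candidates. We construct small claims for which any prescribed geometric mean is approached. It follows that the lower a priori bound of [3] cannot be improved from these data, whereas the upper one has to be replaced by a Chernoff-type bound. We also obtain a necessary and sufficient condition for the two upper bounds to agree.

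Our second result compares values (Theorem 4.3). With the same data fixed, some strategy loses only $O(\lambda^{1/3})$ in certainty equivalent against an informed insurer, whichever candidate is true. For suitable small claims and reinsurance price, no strategy does better than this order. The exponent comes from a particular feature of [3]: the total claim intensity is known and only the size distribution is learned. We are not aware of earlier results of either kind for this model.

Section 2 describes the model and Section 3 its solution. Section 4 contains the two theorems and an example in which all hypotheses of [3, Theorem 5.4] hold, but the investment exceeds the asserted bound and comes arbitrarily close to the Merton amount. The construction behind both theorems and the longer proofs are in the appendix.

## 2. The Investment and Reinsurance Model

We write $\Delta_m$ for the probability simplex and $e_j$ for its vertices. For $v,w\in\mathbb R_+^m$ let $|v|=\sum_jv_j$ and $v\circ w=(v_jw_j)_j$. We set $0^0=1$.

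### 2.1. The claims and the financial market

Claims arrive according to a Poisson process with known intensity $\lambda$. Given an unobservable parameter $\vartheta=j\in\{1,\dots,m\}$, $m\ge2$, their sizes are i.i.d. with distribution function $F_j$ and density $f_j$ on $(0,\infty)$. All exponential moments are finite. We put $\nu_j=\lambda f_j$ and $\nu=(\nu_1,\dots,\nu_m)$, and write $\mathbb E_j$ for the expectation given $\vartheta=j$.

Each claim carries an independent mark $Z\in(0,1)$ with law $Q$ and moment generating function $M$. Let $\Psi$ be the resulting marked point process. The interest rate is $r$, and the stock price satisfies
$$dP_t=P_{t-}\Big(\mu\,dt+\sigma\,dW_t-\int z\mathbf 1_{\{y>L\}}\Psi(dt,d(y,z))\Big),$$
where $\sigma>0$, $L>1$ and $W$ is an independent Brownian motion.

### 2.2. The strategies and the optimization problem

A strategy $(\xi,b)$ consists of the amount invested and the retention level. It is predictable for the filtration generated by $P$ and $\Psi$ and takes values in $[-K,K]\times[0,1]$. The net premium rate is $(\eta-\theta)\kappa+Cb$. Here $\theta>\eta>0$ are the safety loadings, $\kappa>0$, and $C=(1+\theta)\kappa$ is the price of full reinsurance. The surplus follows
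$$dX_t=\big(rX_t+(\mu-r)\xi_t+(\eta-\theta)\kappa+Cb_t\big)dt+\sigma\xi_t\,dW_t-\int\big(b_ty+\xi_tz\mathbf 1_{\{y>L\}}\big)\Psi(dt,d(y,z)),$$
and the insurer maximizes $\mathbb E[-e^{-\alpha X_T}]$ with $\alpha>0$.

Let $a(t)=\alpha e^{r(T-t)}$, with minimum $\underline a$ and maximum $\overline a$ on $[0,T]$. We use the rescaled controls
$$(\zeta_t,\beta_t)=a(t)(\xi_t,b_t)\in U_t:=[-a(t)K,a(t)K]\times[0,a(t)].$$
Up to a deterministic term, $-\alpha X_T+a(t)X_t$ equals $\Lambda_{t,T}$, where
$$\Lambda_{t,s}=-\int_t^s\big((\mu-r)\zeta_u+C\beta_u\big)du-\int_t^s\sigma\zeta_u\,dW_u+\int_t^s\!\!\int\big(\beta_uy+\zeta_uz\mathbf 1_{\{y>L\}}\big)\Psi(du,d(y,z)).$$
The problem with belief $p\in\Delta_m$ at time $t$ is thus to find $G(t,p)$, where
$$G(t,v):=\inf_{(\xi,b)}\sum_{j=1}^m v_j\,\mathbb E_j\big[e^{\Lambda_{t,T}}\big],\qquad v\in\mathbb R_+^m. \tag{2.1}$$
The strategies in (2.1) use the observations made after time $t$. We write $g_j(t)=G(t,e_j)$ for the values under complete information.

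### 2.3. The catastrophe layer

The a priori bounds in [3] involve $\nu_j$ only through its restriction to $(L,\infty)$. This suggests the following class of models.

**Definition 2.1.** A *catastrophe layer* is a vector $\tau=(\tau_1,\dots,\tau_m)$ of nonnegative functions on $(L,\infty)$ with $\int_L^\infty e^{uy}\tau_j(y)dy<\infty$ for all $u$. A *completion* of $\tau$ is a choice of $\lambda,f_1,\dots,f_m$ and $C$ such that $\nu_j=\tau_j$ on $(L,\infty)$. The layer is *ordered* if $\int_y^\infty\tau_j$ is nondecreasing in $j$ for every $y\ge L$. The completion is *ordered* if $F_1\ge\dots\ge F_m$.

For $k\ge0$ let $\hat\zeta(k)$ be the unique solution $\zeta$ of
$$\sigma^2\zeta+kM'(\zeta)=\mu-r.$$
The function $\hat\zeta$ is continuous and strictly decreasing, and $\hat\zeta(0)/a(t)$ is the Merton amount. Moreover, $\hat\zeta(k)>0$ if and only if $k\,\mathbb EZ<\mu-r$.

As in [3], the bound $K$ is only technical. We choose it such that $|\hat\zeta(k)|<\underline aK$ for $0\le k\le\max_j\int_L^\infty e^{\overline ay}\tau_j\,dy$.

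Except in Section 4.3, the data $r,\mu,\sigma,Q,L,\alpha,T,m,\tau,K$ are fixed. Constants denoted by $A$, and those implied by $O(\cdot)$, depend only on these data and may change from line to line.

## 3. The Solution

### 3.1. The HJB equation

For a nonnegative function $\varphi$ on $(0,\infty)$ put
$$\gamma(\varphi;\zeta,\beta)=\tfrac12\sigma^2\zeta^2-(\mu-r)\zeta-C\beta-\lambda+\int_0^L\varphi(y)e^{\beta y}dy+M(\zeta)\int_L^\infty\varphi(y)e^{\beta y}dy$$
and $\gamma^\star(t,\varphi)=\min_{U_t}\gamma(\varphi;\cdot)$. Unless $\varphi=0$ a.e., $\gamma$ is strictly convex in $(\zeta,\beta)$.

We call a continuous function $H(s,v)$ *regular* if it is positively homogeneous of degree one in $v$, positive for $v\neq0$, and continuously differentiable in $s$ outside finitely many times, with $\partial_sH$ bounded for $v\in\Delta_m$. For such $H$ and $v\ne0$ define
$$\varphi_H(y)=\frac{H(s,v\circ\nu(y))}{H(s,v)},\qquad \mathcal RH(s,v)=\partial_s\log H(s,v)+\gamma^\star(s,\varphi_H).$$
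We write $\varphi_{t,p}$ for $\varphi_G$ at $(t,p)$ and call it the *effective claim intensity*.

Part (a) of the next lemma is essentially [3, Theorem 4.5]. A short proof of both parts is in the appendix.

**Lemma 3.1.**

(a) *$G$ is regular, continuously differentiable in time, and satisfies $\mathcal RG=0$. The unique minimizer $(\zeta^\star,\beta^\star)(t,p)$ of $\gamma(\varphi_{t,p};\cdot)$ on $U_t$ is continuous in $p$. An optimal strategy is $(\xi^\star,b^\star)=(\zeta^\star,\beta^\star)/a(t)$, evaluated at the posterior $p_{t-}$.*

(b) *Let $H$ be regular on $[t,T]$ and let $\chi$ be a bounded, piecewise continuous function of time. If $H(T,v)\ge|v|$ and $\mathcal RH\le\chi$, then $G(t,\cdot)\le H(t,\cdot)\exp\int_t^T\chi$. The same holds with all three inequalities reversed.*

### 3.2. The effective claim intensity

**Proposition 3.2.** *For every $(t,p)$ there is $q\in\Delta_m$ such that*
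$$\prod_{j=1}^m\nu_j(y)^{q_j}\le\varphi_{t,p}(y)\le\sum_{j=1}^mq_j\nu_j(y),\qquad y>0. \tag{3.1}$$

*Proof.* Put $F(h)=\log G(t,(p_je^{h_j})_j)$ for $h\in\mathbb R^m$. The strategies form a convex set and $\Lambda_{t,T}$ is linear in the strategy. By Hölder's inequality, $\log\sum_jp_j\mathbb E_j[e^{h_j+\Lambda_{t,T}}]$ is jointly convex in $h$ and the strategy. Hence $F$ is convex.

Let $\Lambda^\star$ belong to an optimal strategy for $(t,p)$, and set $q_j=p_j\mathbb E_j[e^{\Lambda^\star}]/G(t,p)$. Using this strategy for every $h$ gives
$$F(h)-F(0)\le\log\sum_jq_je^{h_j}.$$
The right-hand side vanishes at $0$ and has gradient $q$ there. So every subgradient of $F$ at $0$ equals $q$, and $F(h)-F(0)\ge q\cdot h$. Now take $e^{h_j}=\nu_j(y)$. Zero components are covered by continuity. ∎

By (3.1) and the choice of $K$, the constraint on the investment is never active. Therefore
$$\zeta^\star(t,p)=\hat\zeta\Big(\int_L^\infty\varphi_{t,p}(y)\,e^{\beta^\star(t,p)y}\,dy\Big). \tag{3.2}$$

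## 4. Comparison results

### 4.1. The exact range of the optimal strategy

For $q\in\Delta_m$ and $\beta\in[0,\overline a]$ define
$$k_q(\beta)=\int_L^\infty e^{\beta y}\prod_{j=1}^m\tau_j(y)^{q_j}\,dy,\qquad \underline k(\beta)=\inf_{q\in\Delta_m}k_q(\beta),\qquad\overline k(\beta)=\max_jk_{e_j}(\beta).$$
The convex function $q\mapsto k_q(\beta)$ is the Hellinger transform [11] of the measures $e^{\beta y}\tau_j(y)dy$. For two probability measures its infimum is Chernoff's coefficient [7]. The functions $k_q$ are Lipschitz in $\beta$ uniformly in $q$, so $\underline k$ and $\overline k$ are continuous. Consider the band
$$\mathcal B_t=\Big\{(\xi,b):\ 0\le b\le1,\quad \hat\zeta\big(\overline k(a(t)b)\big)\le a(t)\xi\le\hat\zeta\big(\underline k(a(t)b)\big)\Big\}.$$

**Theorem 4.1.** *Let $\tau$ be a catastrophe layer and $t\in[0,T)$.*

(a) *For every completion and every $p\in\Delta_m$, the pair $(\xi^\star,b^\star)(t,p)$ lies in $\mathcal B_t$.*

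(b) *As the completion and $p$ vary, these pairs are dense in $\mathcal B_t$. If $\tau$ is ordered, ordered completions suffice.*

Part (a) follows at once from (3.1) and (3.2). Part (b) is proved in the appendix. Its beliefs depend on the completion, so narrower bounds remain possible if the small claims or the belief are prescribed.

In our notation, the a priori bounds of [3, Proposition 5.2 and Corollary 5.3] for $\zeta^\star$ at rescaled retention $\beta$ are $\hat\zeta(k_{e_m}(\beta))$ from below and $\hat\zeta(k_{e_1}(\beta))$ from above.

**Corollary 4.2.** *Let $\tau$ be ordered, $t<T$ and $\beta\in[0,a(t)]$.*

(a) *We have $\overline k(\beta)=k_{e_m}(\beta)$. Thus the lower bound of [3] is the lower edge of the band.*

(b) *We have $\underline k(\beta)=k_{e_1}(\beta)$ if and only if*
$$\int_{\{\tau_1>0\}}e^{\beta y}\,\tau_1(y)\log\frac{\tau_j(y)}{\tau_1(y)}\,dy\ge0\qquad\text{for all }j. \tag{4.1}$$
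*If (4.1) fails, then $\zeta^\star>\hat\zeta(k_{e_1}(\beta^\star))$ at time $t$ for some ordered completion and some belief.*

(c) *The upper edge is the Merton amount if and only if $\prod_j\tau_j=0$ a.e.*

*Proof.* Part (a) holds because $e^{\beta y}\mathbf 1_{\{y>L\}}$ is nondecreasing in $y$.

For (b), denote the integrals in (4.1) by $I_j\in[-\infty,\infty)$. If all $I_j\ge0$, then $e^x\ge1+x$ gives $k_q\ge k_{e_1}+\sum_jq_jI_j\ge k_{e_1}$. Conversely, by monotone convergence $I_j$ is the derivative of $k_q$ at $e_1$ in the direction $e_j-e_1$. So $I_j<0$ implies $\underline k<k_{e_1}$. The last assertion follows from Theorem 4.1(b) and continuity in $\beta$.

For (c), note that $k_q\ge\int_L^\infty\min_j\tau_j\,dy$, and that $k_q=0$ for interior $q$ if $\prod_j\tau_j=0$ a.e. ∎

Condition (4.1) says that catastrophes generated by the best candidate are, on weighted average, evidence against it. Stochastic order does not imply this. For instance, if $\tau_1$ and $\tau_2$ define different measures of equal mass, the integral at $\beta=0$ is a negative multiple of a Kullback–Leibler divergence.

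The proofs in [3, Section 5.2] use an identity which is valid for each fixed strategy. However, the infima defining $G(t,p)$ and $G(t,p\circ\nu(y))$ are in general attained by different strategies. Only the upper inequality in (3.1) survives this step, and it yields the lower bound on the investment.

### 4.2. The cost of incomplete information

Under candidate $j$, the certainty equivalent of a strategy is $-\alpha^{-1}\log\mathbb E_j[e^{-\alpha X_T}]$. We compare it with the best certainty equivalent of an insurer who knows $j$. The smallest loss that can be guaranteed for all $j$ is
$$\operatorname{Reg}=\frac1\alpha\,\inf_{(\xi,b)}\ \max_j\ \log\frac{\mathbb E_j[e^{\Lambda_{0,T}}]}{g_j(0)}.$$
This quantity involves no prior. It is nevertheless governed by the Bayesian problem. With $v^\circ=(1/g_j(0))_j$, comparing a maximum with a sum gives
$$\log G(0,v^\circ)-\log m\le\alpha\operatorname{Reg}\le\log G(0,v^\circ). \tag{4.2}$$

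**Theorem 4.3.** *Let $\operatorname{Reg}^\star(\lambda)$ be the supremum of $\operatorname{Reg}$ over all completions of $\tau$ with claim intensity $\lambda$. There are positive constants $A_1,A_2,\lambda_0$, depending only on the data fixed in Section 2.3, such that*
$$A_1\lambda^{1/3}\le\operatorname{Reg}^\star(\lambda)\le A_2\lambda^{1/3},\qquad\lambda\ge\lambda_0.$$
*If $\tau$ is ordered, the lower bound holds already for ordered completions.*

The proof is in the appendix. It shows that the Bayes strategy for the prior proportional to $v^\circ$ achieves the upper bound.

The exponent can be understood as follows. An insurer with rescaled retention $\beta$ evaluates small claims under the tilted intensity $e^{\beta y}\nu_j(y)$; compare [2, Section 2.4]. Learning is expensive when the candidates look alike after each has been tilted by its own optimal retention. If this happens on a group of claims with intensity of order $n$, the cost is of order $\sqrt n$. Since the total intensity is known, the remaining claims must compensate for the differences between the candidates. They then reveal information at a rate of order $n^2/\lambda$. The two effects balance at $n\asymp\lambda^{2/3}$.

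### 4.3. An explicit example

Let $(\xi_F^\star,b_F^\star)$ be the optimal strategy when the claim size distribution is known to be $F$, and put $\bar F_p=\sum_jp_jF_j$. Theorem 5.4 in [3] asserts that $\xi_t^\star\le\xi^\star_{\bar F_{p_{t-}}}(t)$ if the candidates are ordered, the optimal investment is always positive and the two retention levels agree.

Take $m=2$ and suppose that $\lambda e^{\overline a(L+1)}\mathbb EZ<\mu-r$. Then $\zeta_0:=\hat\zeta(\lambda)>0$. Let $F_1$ and $F_2$ be uniform on $(L,L+1)$ and $(R,R+1)$, where $R\ge L+1$. These distributions are even ordered in likelihood ratio. For a prior $p$ with $p_1,p_2>0$ assume
$$\lambda(L+1)M(\zeta_0)<C<\lambda p_2R\,M(\zeta_0). \tag{4.3}$$
For every such prior this can be arranged by taking $R$ large.

**Proposition 4.4.** *In this model the following statements hold.*

(a) *At all times, $\xi^\star_t>0$ and $b_t^\star=b^\star_{\bar F_{p_{t-}}}(t)$. For $t<T$ before the first claim, $b_t^\star=b^\star_{F_2}(t)=0$ and*
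$$\xi_t^\star>\zeta_0/a(t)=\xi^\star_{\bar F_p}(t)=\xi^\star_{F_2}(t)\ge\xi^\star_{F_1}(t).$$

(b) *Let $p_2=1/n$, $R=n^2$ and $\kappa=\lambda\int y\,\bar F_p(dy)$, and fix $\theta$ with $1<1+\theta<M(\zeta_0)$. Then (4.3) holds for large $n$, and for each $t<T$ the investment $\xi^\star(t,p)$ tends to the Merton amount as $n\to\infty$.*

*Proof.* (a) Suppose that $\varphi$ vanishes on $(0,L]$, has mass $k\le\lambda$ and satisfies $\varphi\ge p_2\nu_2$. At $(\hat\zeta(k),0)$ we then have $\partial_\zeta\gamma=0$ and $\partial_\beta\gamma\ge\lambda p_2RM(\zeta_0)-C>0$. By convexity this point minimizes $\gamma(\varphi;\cdot)$. In particular, $(\zeta_0,0)$ is optimal for $F_2$ and for $\bar F_p$.

The control $(\zeta_0,0)$ has the same value under both candidates. Hence
$$p_1g_1(t)+p_2g_2(t)\le G(t,p)\le g_2(t).$$
Since the supports are disjoint,
$$\varphi_{t,p}=\frac{p_1g_1(t)\nu_1+p_2g_2(t)\nu_2}{G(t,p)},\qquad k(t):=\int\varphi_{t,p}\,dy=\lambda\,\frac{p_1g_1(t)+p_2g_2(t)}{G(t,p)}.$$
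The first paragraph therefore applies and gives $(\zeta^\star,\beta^\star)(t,p)=(\hat\zeta(k(t)),0)$.

We claim that $k(t)<\lambda$ for $t<T$. Put $\gamma_0=\gamma(\nu_2;\zeta_0,0)=\gamma(\nu_1;\zeta_0,0)$. By (4.3), $\partial_\beta\gamma(\nu_1;\zeta_0,0)<0$, so $\gamma^\star(t,\nu_1)<\gamma_0$. If the nonnegative function $D=G(\cdot,p)-p_1g_1-p_2g_2$ vanished at some $t<T$, the HJB equation would give
$$D'(t)=p_1g_1(t)\big(\gamma^\star(t,\nu_1)-\gamma_0\big)<0.$$
This is impossible, and the claim follows.

For $F_1$, the argument of $\hat\zeta$ in (3.2) lies in $[\lambda,\lambda e^{\overline a(L+1)}]$. Hence $0<a(t)\xi^\star_{F_1}(t)\le\zeta_0$. The first claim reveals $\vartheta$, so positivity and equality of the retentions also hold afterwards.

(b) Since $\kappa/n\to\lambda$, condition (4.3) holds eventually and $C\to\infty$. The controls $(0,0)$ and $(0,a(s))$ show that $g_2\le1$ and
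$$g_1(t)\le\exp\big\{(T-t)\big(\lambda e^{\overline a(L+1)}-C\underline a\big)\big\}\longrightarrow0.$$
Because $\beta^\star(s,p)=0$ for all $s$, we have $\gamma^\star(s,\varphi_{s,p})\ge-\lambda-(\mu-r)^2/(2\sigma^2)$. Thus $G(t,p)$ stays bounded away from zero, and $k(t)\to0$. ∎

For illustration take the market of [3, Section 5.3], namely $r=0$, $\mu=0.3$, $\sigma=0.4$, $\alpha=0.05$ and $Z$ uniform. Let $L=2$ and $\lambda=1/2$. All three complete-information investments are then below $3$, while the initial Bayesian investment in (b) tends to $37.5$.

## 5. Appendix

### 5.1. Auxiliary results

We construct the completions used for both theorems. Fix $t<T$ and $\beta_0\in(0,a(t))$. Choose
$$0<\delta\le\min\Big\{1,\frac{\beta_0}{2m}\Big\},\qquad n\ge2+2\max_j\int_L^\infty\tau_j\,dy,\qquad\lambda\ge2n.$$
Let $I=(\frac12,1)$, so that $\int_Iy\,dy=\frac38$ and $\int_Iy^2dy=\frac7{24}$. For $j=1,\dots,m$ put
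$$\beta_j=\beta_0-j\delta,\qquad \ell_j=n\int_Ie^{-\beta_jy}dy+\int_L^\infty\tau_j\,dy\le n,$$
and define
$$\nu_j(y)=\lambda(\lambda-\ell_j)\mathbf 1_{(0,1/\lambda)}(y)+ne^{-\beta_jy}\mathbf 1_I(y)+\tau_j(y)\mathbf 1_{(L,\infty)}(y),\qquad C=\tfrac38n. \tag{5.1}$$
Each $\nu_j$ has mass $\lambda$, so this is a completion. For large $n$, the price $C$ exceeds the expected claim amount per unit time under every candidate.

If $\tau$ is ordered, so is the completion. Indeed, $\int_y^\infty\nu_j$ is nondecreasing in $j$ for $y\ge1/\lambda$, and $F_j(y)=(\lambda-\ell_j)y$ for $y<1/\lambda$.

Next we define an approximate value function. Let $t_0=\sup\{s\in[t,T]:a(s)\ge\beta_0\}$. Then $t_0>t$, and $t_0<T$ is possible only if $r>0$. For $s\in[t,T]$ put
$$B_j(\beta)=n\int_Ie^{(\beta-\beta_j)y}dy-C\beta,\qquad B_j^\star(s)=\min_{0\le\beta\le a(s)}B_j(\beta)=B_j\big(\beta_j\wedge a(s)\big),$$
$$\Gamma_j(s)=\int_s^T\big(B_j^\star(u)-\ell_j\big)du,\qquad\rho(s)=\Big(\tfrac7{24}\,n\delta^2(t_0-s)^+\Big)^{1/2}.$$
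With a standard normal random variable $\mathcal N$, define
$$H(s,v)=\exp\mathbb E\Big[\log\sum_{j=1}^mv_j\,e^{\Gamma_j(s)+j\rho(s)\mathcal N}\Big]. \tag{5.2}$$
This ansatz is borrowed from the Bayesian Merton problem. It is the form that the martingale method (see [8]) produces there for exponential utility.

**Lemma 5.1.** *For the completion (5.1) and all $v\ne0$,*
$$\big|\log G(t,v)-\log H(t,v)\big|\le A\Big(1+\delta\log n+\frac{n^2}\lambda+n\delta^3\mathbf 1_{\{t_0<T\}}\Big).$$

*Proof.* We have $H(T,v)=|v|$. We estimate $\mathcal RH$ uniformly in $v$ and apply Lemma 3.1(b).

*Step 1: derivatives.* Fix $(s,v)$ and write $\rho=\rho(s)$. Let $\pi$ be the random probability vector proportional to $(v_je^{\Gamma_j(s)+j\rho\mathcal N})_j$, and put $q=\mathbb E\pi$. By Jensen's inequality,
$$\varphi_H(y)=\exp\mathbb E\log\sum_j\pi_j\nu_j(y)\le\sum_jq_j\nu_j(y). \tag{5.3}$$
Let $\psi_0(w)=\log\sum_jv_je^{\Gamma_j(s)+jw}$ and $\psi(w)=\mathbb E\psi_0(w+\rho\mathcal N)$. Then $\psi'(0)=\sum_jjq_j$.

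The functions $\psi_0''$ and $\psi_0'''$ are central moments of distributions on $\{1,\dots,m\}$ and hence bounded. Moreover, $\psi_0''\ge0$ and $\int_{\mathbb R}\psi_0''\le m$. The $N(0,\rho^2)$ density is $O(1/\rho)$ and its derivative is $O(1/\rho^2)$. Convolving them with $\psi_0''$ gives, uniformly on $\mathbb R$,
$$0\le\psi''\le\frac A{1+\rho},\qquad|\psi'''|\le\frac A{1+\rho^2}. \tag{5.4}$$
By the heat equation, for $s\ne t_0$,
$$\partial_s\log H=-\sum_jq_j\big(B_j^\star(s)-\ell_j\big)-\tfrac7{48}n\delta^2\psi''(0)\mathbf 1_{\{s<t_0\}}.$$
In particular, $H$ is regular.

*Step 2: claims outside $I$.* By (5.3), the terms of $\gamma(\varphi_H;\zeta,\beta)$ that involve $\zeta$ are $O(1)$ on $U_s$. On $(0,1/\lambda)$ we use $\ell_j/\lambda\le1/2$ to get
$$\varphi_H=\lambda^2\exp\mathbb E\log\Big(1-\frac{\pi\cdot\ell}\lambda\Big)=\lambda^2\Big(1-\frac{q\cdot\ell}\lambda+O\Big(\frac{n^2}{\lambda^2}\Big)\Big).$$
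Therefore $\int_0^{1/\lambda}\varphi_He^{\beta y}dy=\lambda-q\cdot\ell+O(1+n^2/\lambda)$. With $B(\beta)=\int_I\varphi_He^{\beta y}dy-C\beta$ we obtain
$$\mathcal RH=\min_{[0,a(s)]}B-\sum_jq_jB_j^\star(s)-\tfrac7{48}n\delta^2\psi''(0)\mathbf 1_{\{s<t_0\}}+O\Big(1+\frac{n^2}\lambda\Big). \tag{5.5}$$

*Step 3: the case $s<t_0$.* Put $\bar\beta=\sum_jq_j\beta_j\in[0,a(s)]$ and $\omega=\delta^3/(1+\rho^2)$. Then $\sum_jq_jB_j^\star(s)=n/2-C\bar\beta$. For $y\in I$, Taylor's formula and (5.4) give
$$\varphi_H(y)=ne^{-\beta_0y+\psi(\delta y)-\psi(0)}=ne^{-\bar\beta y}\Big(1+\tfrac12\delta^2y^2\psi''(0)+O(\omega)\Big).$$
Writing $u=\beta-\bar\beta$, we find
$$B(\beta)=\frac n2-C\bar\beta+\tfrac7{48}n\delta^2\psi''(0)+n\int_I(e^{uy}-1-uy)\,dy+O\big(n\delta^2\psi''(0)|u|\big)+O(n\omega).$$
Since $|u|\le\overline a$, the integral is at least $u^2/A$. The two terms containing $u$ therefore add up to at least $-An\delta^4\psi''(0)^2\ge-An\omega$. Both vanish at the admissible value $u=0$. Thus (5.5) yields $\mathcal RH=O(1+n^2/\lambda+n\omega)$, and
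$$\int_t^{t_0}n\omega\,ds=\tfrac{24}7\,\delta\log\big(1+\rho(t)^2\big)=O(\delta\log n).$$

*Step 4: the case $s>t_0$.* Now $\rho=0$, $B=\sum_jq_jB_j$ and $a(s)<\beta_0$. If $a(s)\le\beta_m$, all $B_j$ are minimized at $a(s)$, so the first two terms in (5.5) cancel.

Otherwise $\beta_m<a(s)<\beta_0$. Since $B_j'(\beta_j)=0$ and $B_j''=O(n)$, we have $0\le B_j(a(s))-B_j^\star(s)\le An\delta^2$. The first two terms in (5.5) then contribute $O(n\delta^2)$. This case occurs only on a time interval of length at most $m\delta/(r\alpha)$.

Integrating these estimates over $[t,T]$ proves the lemma. ∎

### 5.2. Proofs

*Proof of Lemma 3.1.* Extend $h\in C(\Delta_m)$ homogeneously and set
$$\mathcal A^{\zeta,\beta}h(p)=\big(\tfrac12\sigma^2\zeta^2-(\mu-r)\zeta-C\beta-\lambda\big)h(p)+\int_0^\infty h(p\circ\nu(y))\,e^{\beta y}M(\zeta\mathbf 1_{\{y>L\}})\,dy.$$
Since $|h(v)|\le\|h\|_\infty|v|$, this is continuous in $(\zeta,\beta,p)$, and the operators are uniformly bounded over the admissible controls. Hence $(s,h)\mapsto\min_{U_s}\mathcal A^{\zeta,\beta}h$ is continuous with values in $C(\Delta_m)$ and globally Lipschitz in $h$. By the Picard–Lindelöf theorem, the equation
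$$\partial_sh+\min_{U_s}\mathcal A^{\zeta,\beta}h=0,\qquad h(T,\cdot)=1,$$
has a solution $h\in C^1([0,T];C(\Delta_m))$.

By Bayes' rule, the posterior is constant between claims and jumps from $p$ to $p\circ\nu(y)/|p\circ\nu(y)|$. The observable compensator of $\Psi$ is $|p_{s-}\circ\nu(y)|\,dy\,Q(dz)\,ds$; see [3, Section 3.1]. Let $H$ be regular or equal to $h$. For any strategy, Itô's formula shows that
$$e^{\Lambda_{t,s}}H(s,p_s)-\int_t^se^{\Lambda_{t,u}}\big(\partial_uH+\mathcal A^{\zeta_u,\beta_u}H\big)(u,p_u)\,du \tag{5.6}$$
is a local martingale. The controls are bounded and the claims have all exponential moments. Hence $\sup_se^{\Lambda_{t,s}}$ is integrable, and (5.6) is a martingale.

For $H=h$, the integrand is nonnegative for every strategy and zero for a measurable pointwise minimizer. Thus $h=G$, the infimum in (2.1) is attained, and $G>0$ on $\Delta_m$. Dividing the equation by $G$ gives $\mathcal RG=0$. The minimizer is unique by strict convexity, and therefore continuous in $p$.

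For (b), apply (5.6) to $H(s,v)\exp\int_s^T\chi$. Use the pointwise minimizer for the upper bound on $G$, and an arbitrary strategy for the lower bound. ∎

*Proof of Theorem 4.1(b).* Fix $b\in(0,1)$ and use (5.1) with $\beta_0=a(t)b$, $\delta=n^{-1/3}$ and $\lambda=n^2$. We indicate the dependence on $n$ by an index and let $n\to\infty$. The error in Lemma 5.1 stays bounded, while $\rho_n:=\rho(t)\to\infty$.

*The retention.* By (3.1), $\varphi_{t,p}$ lies between $\min_j\nu_j$ and $\max_j\nu_j$. Hence, uniformly in $p\in\Delta_m$ and $(\zeta,\beta)\in U_t$,
$$\frac1n\,\partial_\beta\gamma(\varphi_{t,p};\zeta,\beta)=\int_Iy\big(e^{(\beta-\beta_0)y}-1\big)dy+O\Big(\delta+\frac1n\Big).$$
The integral is strictly increasing in $\beta$ and vanishes at $\beta_0$. Consequently
$$\sup_{p\in\Delta_m}|\beta_n^\star(t,p)-\beta_0|\longrightarrow0. \tag{5.7}$$

*The geometric means.* For $x\in\mathbb R^m$ put $v^n(x)=(e^{\rho_nx_j-\Gamma_j(t)})_j$ and
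$$\Phi_n(x)=\frac1{\rho_n}\log G_n(t,v^n(x)),\qquad\Phi(x)=\mathbb E\max_j(x_j+j\mathcal N).$$
Each $\Phi_n$ is convex by the proof of Proposition 3.2. Lemma 5.1 gives $|\Phi_n-\Phi|\le(A+\log m)/\rho_n$. Ties in the maximum have probability zero. So $\Phi$ is differentiable, and $\partial_j\Phi(x)$ is the probability that $j$ is the maximizing index.

Let $q$ be an interior point of $\Delta_m$. Choose $-\infty=c_0<c_1<\dots<c_m=\infty$ with $\mathbb P(c_{j-1}<\mathcal N<c_j)=q_j$. Set $x_1=0$ and $x_{j+1}=x_j-c_j$ for $j<m$. Then $j$ is the unique maximizing index exactly when $c_{j-1}<\mathcal N<c_j$. Hence $\nabla\Phi(x)=q$.

For $h\in\mathbb R^m$, $\varepsilon>0$ and $\rho_n\ge1/\varepsilon$, convexity yields
$$\frac{\Phi_n(x)-\Phi_n(x-\varepsilon h)}\varepsilon\le\rho_n\big(\Phi_n(x+h/\rho_n)-\Phi_n(x)\big)\le\frac{\Phi_n(x+\varepsilon h)-\Phi_n(x)}\varepsilon.$$
Letting first $n\to\infty$ and then $\varepsilon\to0$, we see that the middle term tends to $q\cdot h$. For $p^n=v^n(x)/|v^n(x)|$ this means
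$$\frac{G_n(t,p^n\circ w)}{G_n(t,p^n)}\longrightarrow\prod_jw_j^{q_j}$$
for all $w\in(0,\infty)^m$. Since $G_n$ is nondecreasing in each component, the same holds on $\mathbb R_+^m$.

Take $w=\tau(y)$. By (3.1), (3.2), (5.7) and dominated convergence,
$$\zeta_n^\star(t,p^n)\longrightarrow\hat\zeta\big(k_q(\beta_0)\big).$$

*The whole band.* At a vertex we have $\varphi_{t,e_j}=\nu_j$. So for a suitable $j$, $\zeta_n^\star(t,e_j)\to\hat\zeta(\overline k(\beta_0))$. The function $\zeta_n^\star(t,\cdot)$ is continuous on the connected set $\Delta_m$, and (5.7) is uniform. Hence the closure of the set of optimal pairs contains every $(\xi,b)$ with
$$\hat\zeta\big(\overline k(\beta_0)\big)\le a(t)\xi\le\hat\zeta\big(k_q(\beta_0)\big).$$
By convexity, the infimum of $k_q(\beta_0)$ over interior $q$ equals $\underline k(\beta_0)$. This gives the whole section of $\mathcal B_t$ at $b$. The sections at $b=0$ and $b=1$ follow from the continuity of the two edges. ∎

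*Proof of Theorem 4.3.*

*Lower bound.* Use (5.1) with
$$t=0,\qquad\beta_0=\underline a/2,\qquad\delta=\min\{1,\beta_0/(2m)\},\qquad n=c\lambda^{2/3},$$
where $c\in(0,1)$ will be chosen below. These choices are admissible for large $\lambda$, and $t_0=T$. The error in Lemma 5.1 is at most $\mathcal E=A(\log\lambda+c^2\lambda^{1/3})$.

Since $H(0,e_j)=e^{\Gamma_j(0)}$, we have $v_j^\circ\ge e^{-\Gamma_j(0)-\mathcal E}$. A second application of the lemma gives
$$\log G(0,v^\circ)\ge\rho(0)\,\mathbb E\max_j(j\mathcal N)-2\mathcal E=\frac{m-1}{\sqrt{2\pi}}\,\delta\sqrt{\frac{7Tc}{24}}\;\lambda^{1/3}-2\mathcal E.$$
Fix $c$ so small that the coefficient of $\lambda^{1/3}$ in the first term is at least $4Ac^2$. The lower bound now follows from (4.2).

*Upper bound.* Consider any completion with $\lambda\ge64$, and put $\varepsilon=\lambda^{-1/3}\le\frac14$. We use the regular function
$$H(s,v)=\Big(\sum_j\big(v_jg_j(s)\big)^\varepsilon\Big)^{1/\varepsilon},$$
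which is modelled on the potential of the exponentially weighted forecaster [6, Chapter 2]. It satisfies $H(T,v)\ge|v|$.

Fix $(s,v)$ and let $\langle\cdot\rangle$ denote the average over $j$ with weights proportional to $(v_jg_j(s))^\varepsilon$. Then
$$\partial_s\log H=-\langle\gamma^\star(s,\nu_j)\rangle,\qquad\varphi_H=\langle\nu_j^\varepsilon\rangle^{1/\varepsilon}\le\langle\nu_j\rangle.$$
Put
$$\hat\beta_j=\beta^\star(s,e_j),\qquad\bar\beta=\langle\hat\beta_j\rangle,\qquad w_j(y)=\nu_j(y)e^{\hat\beta_jy},\qquad\bar w=\langle\sqrt{w_j}\rangle^2.$$
We insert the control $(0,\bar\beta)$ into $\gamma(\varphi_H;\cdot)$ and use
$$\gamma^\star(s,\nu_j)\ge\int_0^Lw_j\,dy-C\hat\beta_j-\lambda-\frac{(\mu-r)^2}{2\sigma^2}.$$
The terms containing $C$ and $\lambda$ cancel, and we obtain
$$\mathcal RH\le A+\int_0^L\big(\varphi_He^{\bar\beta y}-\langle w_j\rangle\big)dy. \tag{5.8}$$

Define
$$V=\big\langle(\hat\beta_j-\bar\beta)^2\big\rangle,\qquad N=\int_0^Ly\,\bar w\,dy,\qquad D=\int_0^L\big\langle(\sqrt{w_j}-\sqrt{\bar w})^2\big\rangle dy=\int_0^L\big(\langle w_j\rangle-\bar w\big)dy.$$
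For $y\le L$, the numbers $u_j=(\bar\beta-\hat\beta_j)y$ are bounded by $\overline aL$ in absolute value and have mean zero. Hence $\langle e^{2\varepsilon u_j}\rangle\le1+A\varepsilon^2Vy$. By the Cauchy–Schwarz inequality and the monotonicity of power means,
$$\varphi_He^{\bar\beta y}=\big\langle w_j^\varepsilon e^{\varepsilon u_j}\big\rangle^{1/\varepsilon}\le\big\langle w_j^{2\varepsilon}\big\rangle^{1/(2\varepsilon)}\big\langle e^{2\varepsilon u_j}\big\rangle^{1/(2\varepsilon)}\le\bar w\,(1+A\varepsilon Vy).$$
Thus (5.8) becomes
$$\mathcal RH\le A-D+A\varepsilon VN. \tag{5.9}$$

We now use that all candidates have the same total intensity. Let $S(\beta)=\int_0^L\bar w\,e^{-\beta y}dy$. We have $\int_0^Lw_je^{-\hat\beta_jy}dy=\lambda+O(1)$, and both $w_j$ and $\bar w$ have mass at most $e^{\overline aL}\lambda$ on $(0,L)$. By the Cauchy–Schwarz inequality,
$$|S(\hat\beta_j)-\lambda|\le A+\int_0^L|w_j-\bar w|\,dy\le A+A\sqrt\lambda\,\Big(\int_0^L(\sqrt{w_j}-\sqrt{\bar w})^2dy\Big)^{1/2}.$$
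On the other hand, $-S'\ge e^{-\overline aL}N$ on $[0,\overline a]$. The variance of $S(\hat\beta_j)$ under $\langle\cdot\rangle$ is therefore at least $e^{-2\overline aL}N^2V$. It follows that
$$N^2V\le A\big\langle(S(\hat\beta_j)-\lambda)^2\big\rangle\le A(1+\lambda D).$$
Since $V\le\overline a^2$, this gives $VN\le A(1+\sqrt{\lambda D})$. Inserting this into (5.9) and maximizing over $D\ge0$ yields
$$\mathcal RH\le A-D+A\varepsilon\sqrt{\lambda D}\le A(1+\varepsilon^2\lambda).$$

Finally, $H(0,v^\circ)=m^{1/\varepsilon}$. By (4.2) and Lemma 3.1(b),
$$\alpha\operatorname{Reg}\le\frac{\log m}\varepsilon+AT(1+\varepsilon^2\lambda)=O(\lambda^{1/3}).\qquad∎$$

## References

[1] N. Bäuerle and S. Grether. Extremal behavior of long-term investors with power utility. arXiv:1703.04423, 2017.

[2] N. Bäuerle and G. Leimcke. Robust optimal investment and reinsurance problems with learning. Scandinavian Actuarial Journal, DOI 10.1080/03461238.2020.1806917, 2020. arXiv:2001.11301.

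[3] N. Bäuerle and G. Leimcke. Bayesian optimal investment and reinsurance with dependent financial and insurance risks. arXiv:2103.05777, 2021. Journal version: Statistics & Risk Modeling 39(1–2), 23–47, 2022.

[4] N. Bäuerle and A. Mahayni. Optimal investment in ambiguous financial markets with learning. European Journal of Operational Research 315, 393–410, 2024.

[5] C. Ceci, K. Colaneri and A. Cretarola. Optimal reinsurance and investment under common shock dependence between financial and actuarial markets. arXiv:2105.07524, 2021.

[6] N. Cesa-Bianchi and G. Lugosi. Prediction, Learning, and Games. Cambridge University Press, 2006.

[7] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Annals of Mathematical Statistics 23, 493–507, 1952.

[8] I. Karatzas and X. Zhao. Bayesian adaptive portfolio optimization. In: Option Pricing, Interest Rates and Risk Management, Cambridge University Press, 632–669, 2001.

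[9] Z. Liang and E. Bayraktar. Optimal reinsurance and investment with unobservable claim size and intensity. Insurance: Mathematics and Economics 55, 156–166, 2014.

[10] U. Rieder and N. Bäuerle. Portfolio optimization with unobservable Markov-modulated drift process. Journal of Applied Probability 42, 362–378, 2005.

[11] E. Torgersen. Comparison of Statistical Experiments. Cambridge University Press, 1991.

[12] Y. Wang and E. Bølviken. How much is optimal reinsurance degraded by error? arXiv:1912.04175, 2019.
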